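\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,framed,booktabs,enumitem,hyperref}

\newcommand{\xor}{\oplus}
\newcommand{\Xor}{\bigoplus}
\newcommand{\Ind}{\operatorname{Ind}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Ptime}{\ensuremath{\mathrm{P}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\NEXP}{\ensuremath{\mathrm{NEXPTIME}}}
\newcommand{\Sfive}{\ensuremath{\mathbf{S5}}}

\title{When Exclusive-Or Yields Undecidability: Relational FO-SAT by Connectives, Variables, and Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
L\"ob [JSL 1972] showed that first-order logic remains undecidable with the biconditional as its only connective.
We show that satisfiability with exclusive-or alone is undecidable already at quantifier rank three, without equality, with one binary and arbitrarily many unary relation symbols.
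From this we determine whether satisfiability and finite satisfiability are decidable for every finite set of connectives, every relational signature, and all bounds on variables and rank.
Without equality, the relational exclusive-or fragment is in NP at rank two and NEXPTIME-complete at rank three with two variables.
On products of $k$ S5 frames, its modal counterpart is in P for $k=1$, NEXPTIME-complete for $k=2$, and undecidable for $k\ge3$.
\end{abstract}

\section{Introduction}
Church and Turing proved in the 1930s that first-order satisfiability is undecidable.
The following decades were spent on locating the exact border of decidability~\cite{bgg}.
Monadic logic is decidable~\cite{low}, and so is logic with two variables~\cite{mor,gkv}.
Three nested quantifiers are undecidable with one binary and arbitrarily many unary relation symbols, by Kahr's theorem~\cite{kahr}.
Three variables are undecidable with a single binary symbol~\cite{nak}.

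These results take all Boolean connectives for granted.
Lewis~\cite{lew} began to classify satisfiability by the permitted connectives, using Post's lattice~\cite{post}, and his programme has since reached many logics~\cite{survey}.
Its recurring obstacle is the \emph{affine} fragment, whose only connectives are exclusive-or ($\xor$) and the constants.
Affine cases were left open in the classifications of linear temporal logic~\cite{ltl} and of modal logic over reflexive frames~\cite{hss}.
The modal cases were expected to be tractable, until Krebs and Meier~\cite{km} proved \NP-hardness for two \Sfive{} modalities.

Quantifiers are \Sfive{} modalities that commute, so it is natural to ask how much strength $\xor$ has in first-order logic.
Tarski~\cite{tar} defined conjunction from the biconditional by quantifying over truth functions.
The result closest to ours is due to L\"ob~\cite{loeb}, who reduced first-order validity to formulas built from $\leftrightarrow$ and $\exists$, raising the arity of every predicate along the way.
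Thus the unrestricted affine fragment is undecidable.
To find the border, however, one needs long conjunctions without spending quantifiers on them, since in Kahr's class all three levels of quantification are already in use.

Our starting point is the formula $\Diamond(\psi\xor\psi')\xor\Diamond\psi\xor\Diamond\psi'$ with which Krebs and Meier simulate a binary conjunction.
It says that $\psi$ and $\psi'$ are linearly independent over $\mathbb F_2$ on the accessible worlds.
Read in this way, it extends to any number of formulas, still with one level of quantification.
We use this to prove an affine counterpart of Kahr's theorem (Theorem~\ref{thm:rank3}), and we derive the following classification.
Here $[B]$ is the set of functions obtained from $B$ and the projections by composition.

\begin{theorem}\label{thm:main}
Let $B$ be a finite set of Boolean functions, $\sigma$ a relational signature, and $k,r\in\{1,2,\dots,\infty\}$.
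Put $B^+=B\cup\{\top\}$ if equality is allowed, and $B^+=B$ otherwise.
Satisfiability of $B$-sentences over $\sigma$ with at most $k$ variables and quantifier rank at most $r$ is undecidable if and only if all of the following hold:
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item $[B^+]$ contains $x\xor y$ or $x\land\lnot y$;
\item $\sigma$ contains a symbol of arity at least two;
\item $k\ge3$ and $r\ge3$;
\item $\sigma$ is infinite or $r=\infty$.
\end{enumerate}
The same is true for finite satisfiability.
\end{theorem}

Conditions (ii)--(iv) describe the known border for full first-order logic.
So restricting the connectives to $\xor$ does not move this border at any point.
On the decidable side, the restriction does matter.
We prove the affine column of Table~\ref{tab}; for the other column, see~\cite{bgg,gkv,marx,mad}.

\begin{table}[t]
\centering
\caption{Satisfiability without equality. The first-order rows assume infinitely many relation symbols of each permitted arity. $\Sfive^k$ denotes products of $k$ \Sfive{} frames.}\label{tab}
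\begin{tabular}{l@{\quad}l@{\quad}l}\toprule
\textbf{Restriction}&\textbf{Affine}&\textbf{All connectives}\\\midrule
one variable; \Sfive & in \Ptime & \NP-complete\\
unary symbols only & \NP-complete & \NEXP-complete\\
rank two & in \NP & \NEXP-complete\\
rank three, two variables; $\Sfive^2$ & \NEXP-complete & \NEXP-complete\\
rank three; $\Sfive^k$ for $k\ge3$ & undecidable & undecidable\\\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:rank3} contains the reduction for rank three, and Section~\ref{sec:post} deduces Theorem~\ref{thm:main}.
Sections~\ref{sec:below} and~\ref{sec:modal} treat the decidable fragments and the modal products.

\section{Preliminaries}\label{sec:prelim}
\paragraph{First-Order Logic.}
A \emph{relational signature} is a decidable set of relation symbols with computable positive arities.
Structures are nonempty.
A \emph{$B$-formula} is built from atoms using connectives from $B$ and the quantifiers $\forall$ and $\exists$.
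Its \emph{rank} $\rk$ is the nesting depth of its quantifiers.
After renaming, a sentence of rank $r$ uses at most $r$ variables.
The \emph{affine} formulas are given by
\[
\varphi::=\top\mid\bot\mid R(x_1,\dots,x_n)\mid\varphi\xor\varphi\mid\forall x\,\varphi\mid\exists x\,\varphi.
\]
They contain no equality.
Since $\exists x\,\varphi\equiv\top\xor\forall x(\varphi\xor\top)$, inductions need only treat $\forall$.
The central problem of this paper is the following.

\begin{framed}\noindent
\textbf{Problem:} Affine FO-SAT\\
\textbf{Input:} An affine sentence $\Phi$.\\
\textbf{Question:} Does $\Phi$ have a model?
\end{framed}

We identify truth values with the elements of $\mathbb F_2$ and call $\xor$ a \emph{sum}.
The empty sum is $\bot$.
In a fixed structure, we identify a formula in one free variable with the set that it defines.
A formula \emph{vanishes} if it is false for all values of its free variables.

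\paragraph{Complexity.}
Hardness refers to polynomial-time many-one reductions.
We reduce from two known problems.

A \emph{domino system} $\Dom=(D,H_1,H_2)$ consists of a finite set $D$ and relations $H_1,H_2\subseteq D^2$.
A \emph{tiling} of $\mathbb N^2$, or of a torus $\mathbb Z_p^2$, is a map $\tau$ into $D$ such that $(\tau(a,b),\tau(a+1,b))\in H_1$ and $(\tau(a,b),\tau(a,b+1))\in H_2$ for all $a,b$.

\begin{proposition}[Gurevich and Koryakov~\cite{gk,bgg}]\label{prop:domino}
No decidable set contains all domino systems that tile a torus and none that fails to tile $\mathbb N^2$.
\end{proposition}

\begin{proposition}[F\"urer~\cite{fur,bgg}]\label{prop:furer}
Satisfiability is \NEXP-hard for sentences $\forall x\forall y\,\alpha\land\bigwedge_i\forall x\exists y\,\beta_i$, where $\alpha$ and the $\beta_i$ are built from unary atoms using $\land$ and $\lnot$.
\end{proposition}

\section{Affine FO-SAT at Rank Three is Undecidable}\label{sec:rank3}
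We begin with two ways of obtaining conjunctions.

\begin{definition}
For affine $\psi$, let $\Delta_z\psi=\forall z\,\psi\xor\forall z(\psi\xor\top)$.
This formula says that $\psi$ is constant as a function of $z$.
A \emph{switch} is a sum of formulas of the form $\Delta_z\psi$ or $\top$.
For affine $\alpha$, put $\top\cdot\alpha=\alpha$ and
\[
(\Delta_z\psi)\cdot\alpha=\forall z(\psi\xor\alpha)\xor\forall z\,\psi,
\]
where $z$ is first renamed if it is free in $\alpha$.
For a switch $\theta$, define $\theta\cdot\alpha$ summand by summand.
Finally, define the switch
\[
\Ind_z(\psi_1,\dots,\psi_n)=\Xor_{I\subseteq\{1,\dots,n\}}\Delta_z\Bigl(\Xor_{i\in I}\psi_i\Bigr).
\]
\end{definition}

The first part of the next lemma is in the spirit of Tarski and L\"ob.
The second extends the formula of Krebs and Meier.

\begin{lemma}\label{lem:switch}
\begin{enumerate}[label=(\alph*)]
\item The affine formula $\theta\cdot\alpha$ is equivalent to $\theta\land\alpha$ and has rank at most $\max(\rk\theta,\rk\alpha+1)$.
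\item $\Ind_z(\psi_1,\dots,\psi_n)$ holds if and only if $\Xor_{i\in I}\psi_i$ is nonconstant in $z$ for every nonempty $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\alpha$ is false, the two summands of $(\Delta_z\psi)\cdot\alpha$ cancel.
If $\alpha$ is true, they form $\Delta_z\psi$.
(b) The sets $I$ with a constant sum form a subspace of $\mathbb F_2^n$.
Its size is odd exactly when it is the zero subspace.
\qed
\end{proof}

\begin{theorem}\label{thm:rank3}
From a domino system $\Dom$ one can compute an affine sentence $\Phi_\Dom$ of rank three, with one binary symbol and otherwise only unary symbols, such that:
\begin{enumerate}
\item if $\Phi_\Dom$ is satisfiable, then $\Dom$ tiles $\mathbb N^2$;
\item if $\Dom$ tiles a torus, then $\Phi_\Dom$ has a finite model.
\end{enumerate}
\end{theorem}

The proof first turns tilings into conditions on coloured points in three-dimensional space.
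We then read the three directions off the formulas $R(x,z)$, $R(z,x)$, and their sum, and enforce all conditions with one sentence.

An \emph{arrangement} is a set of points, each of which has one colour and three coordinates $v_1(x),v_2(x),v_3(x)$ from arbitrary sets.
Different points may have the same coordinates.
Two points are \emph{$j$-neighbours} if they agree in both coordinates other than $j$.
The colours are
\[
o,\qquad g_{i,e},\qquad d,\qquad(d,i,e)\qquad\text{for }d\in D,\ i\in\{1,2\},\ e\in\{0,1\}.
\]
The arrangement is \emph{legal} if some point has a colour in $D$ and the following rules hold for all $d,i,e$.
\begin{enumerate}[label=(L\arabic*),leftmargin=3em]
\item Any two points of colour $o$ are $3$-neighbours.
\item Two points of colour $g_{i,e}$ are $i$-neighbours if and only if they are $3$-neighbours.
\item Points with different colours in $D$ are not $3$-neighbours.
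\item Each point of colour $g_{i,e}$ has an $i$-neighbour of colour $o$.
\item Each point of colour $d$ has a $3$-neighbour of colour $(d,i,0)$.
\item Each point of colour $(d,i,e)$ has a $(3-i)$-neighbour of colour $g_{i,e}$.
\item Each point of colour $(d,i,0)$ has an $i$-neighbour of colour $(d,i,1)$.
\item Each point of colour $(d,i,1)$ has a $3$-neighbour of some colour $d'$ with $(d,d')\in H_i$.
\end{enumerate}

\begin{lemma}\label{lem:arr}
If there is a legal arrangement, then $\Dom$ tiles $\mathbb N^2$.
If $\Dom$ tiles a torus, then there is a finite legal arrangement.
\end{lemma}
\begin{proof}
By (L1) and (L4), all points of colour $g_{i,e}$ agree in coordinate $3-i$.
By (L2), their pairs $(v_i,v_3)$ therefore form the graph of a partial injection $f_{i,e}$.
Put $s_i=f_{i,1}^{-1}\circ f_{i,0}$.

Let $x$ have colour $d$.
Rules (L5), (L7), and (L8) give in turn points $y$, $y'$, and $x'$ of colours $(d,i,0)$, $(d,i,1)$, and $d'$, where $(d,d')\in H_i$.
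All four points agree in coordinate $3-i$.
By (L6),
\[
f_{i,0}(v_i(x))=v_3(y)=v_3(y')=f_{i,1}(v_i(x')),
\]
so $v_i(x')=s_i(v_i(x))$.
Now start from a point with a colour in $D$ and first coordinates $(a,b)$.
For all $j,l\in\mathbb N$, we find such a point with first coordinates $(s_1^j(a),s_2^l(b))$.
Its colour is unique by (L3), and these colours form a tiling.

Conversely, let $\tau$ tile $\mathbb Z_p^2$.
For $a,b,c\in\mathbb Z_p$ and $d=\tau(a,b)$, take the following points.
\[
\begin{array}{c@{\quad}c@{\quad}c@{\quad}c@{\quad}c@{\quad}c}\toprule
o&g_{1,e}&g_{2,e}&d&(d,1,e)&(d,2,e)\\\midrule
(0,0,c)&(c+e,0,c)&(0,c+e,c)&(a,b,0)&(a+e,b,a)&(a,b+e,b)\\\bottomrule
\end{array}
\]
Each of the eight rules can be read off this table.
\qed
\end{proof}

\paragraph{The sentence.}
Number the colours $1,\dots,m-1$, and put $n=m+3$.
We use a binary symbol $R$ and unary symbols $S_1,\dots,S_m,U_1,\dots,U_n$.
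An element \emph{has label $t$} if it lies in $S_t$.
The label $m$ is auxiliary.
Put
\begin{gather*}
R_1(x,z)=R(x,z),\qquad R_2(x,z)=R(z,x),\qquad R_3=R_1\xor R_2,\\
S=\Xor_{t=1}^m S_t,\qquad S_D=\Xor_{d\in D}S_d.
\end{gather*}
For $i\in\{1,2,3\}$ and $1\le j\le n$, we have the following switches of rank one:
\begin{align*}
E_i(x,y)&=\Delta_z\bigl(R_i(x,z)\xor R_i(y,z)\bigr),\\
C_i(y)&=\Delta_zR_i(z,y),& C&=C_1\xor C_2\xor C_3,\qquad N=C\xor\top,\\
T_j(y)&=\Delta_z\bigl(R(z,y)\xor U_j(z)\bigr),& T&=T_1\xor\dots\xor T_n.
\end{align*}
The switch $E_i$ will express being $i$-neighbours.
The elements of $T_j$ will be responsible for making the formula $\chi_j(y)$ vanish, where
\[
\chi_t=C\cdot S_t\ \ (t\le m),\qquad
\chi_{m+1}=T\cdot S,\qquad
\chi_{m+2}=N\cdot(S\xor\top),\qquad
\chi_{m+3}=\bot.
\]
For $s\in\{0,\dots,m\}$, we describe what is forbidden for an element $x$ with label $s$ by a formula $\alpha_s(x,y)$:
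\begin{align*}
\alpha_o&=(E_3\xor\top)\cdot S_o(y),&
\alpha_{g_{i,e}}&=(E_i\xor E_3)\cdot S_{g_{i,e}}(y),\\
\alpha_d&=E_3\cdot(S_D(y)\xor S_d(y)),&
\alpha_m&=N(y)\cdot R(x,y).
\end{align*}
In all other cases, $\alpha_s=\bot$.
We also define a set $W_s$ of \emph{demands}.
Whenever one of (L4)--(L8) requires a point of colour $s$ to have a $j$-neighbour with a colour in a set $Q$, we put $E_j\cdot\Xor_{t\in Q}S_t(y)$ into $W_s$.
For each colour $s$, we also put $E_1\cdot S_m(y)$ into $W_s$.
The sets $W_0$ and $W_m$ are empty.
Observe that, for each colour $s$, the formula $\alpha_s$ and the members of $W_s$ concern pairwise disjoint sets of labels of $y$.

Let $[t=s]$ be $\top$ if $t=s$, and $\bot$ otherwise.
We define
\begin{align*}
\lambda_s(x,y)&=\Xor_{t=1}^m T_t(y)\cdot\bigl(S_t(x)\xor[t=s]\bigr),\\
\gamma_s(x)&=\Xor_{J\subseteq W_s}\Delta_y\Bigl(\lambda_s\xor\alpha_s\xor\Xor_{\beta\in J}\beta\Bigr),\\
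\varphi(x)&=\Xor_{j=1}^n\Bigl(\bigl(\top\xor\Delta_y\chi_j(y)\bigr)\cdot T_j(x)\Bigr)\ \xor\ \Bigl(\top\xor\Xor_{s=0}^m\gamma_s(x)\Bigr)\cdot\bigl(T(x)\xor\top\bigr),\\
G&=\Ind_x(T_1,\dots,T_n,C_1,C_2,C_3,S_D),\\
\Phi_\Dom&=(\Delta_x\varphi)\cdot G.
\end{align*}
In every product, the left factor is a switch.
By Lemma~\ref{lem:switch}(a), the formulas $\chi_j$, $\alpha_s$, $\lambda_s$, and the demands have rank at most one.
Hence $\gamma_s$, $\varphi$, and $G$ have rank two, and $\Phi_\Dom$ has rank three.

If $G$ holds, then the sets $T_j$ are nonempty and pairwise disjoint.
Indeed, an element of $T_j\cap T_l$ with $j\ne l$ would show that $U_j\xor U_l$ is constant.
Then $T_j=T_l$, which $G$ forbids.
In particular, $T$ is then the union of the $T_j$.
Call a structure \emph{tidy} if it satisfies $G$ and all $\chi_j$ vanish in it.

\begin{lemma}\label{lem:tidy}
The following hold in a tidy structure.
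\begin{enumerate}[label=(\alph*)]
\item $T\subseteq C$, and no element of $C$ has a label.
\item If $\gamma_s(x)$ holds, then the set of labels of $x$ is $\{s\}\setminus\{0\}$.
\item Suppose that no element has two labels and that the set of labels of $x$ is $\{s\}\setminus\{0\}$.
Then $\gamma_s(x)$ holds if and only if $\forall y\,\lnot\alpha_s(x,y)$ holds and $\exists y\,\beta(x,y)$ holds for all $\beta\in W_s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The formulas $\chi_{m+1}$ and $\chi_{m+2}$ give the inclusion, and $\chi_1,\dots,\chi_m$ give the second claim.

(b) By $G$, the sum $C\xor T$ is nonconstant, so there is some $y_0\in C\setminus T$.
By (a), $\alpha_s$ and all demands are false for $y\in C$.
Thus each formula below $\Delta_y$ in $\gamma_s$ is false at $y_0$ and has the value $S_t(x)\xor[t=s]$ on the nonempty set $T_t$.
If $\gamma_s(x)$ holds, one of these formulas is constant.
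This gives $S_t(x)=[t=s]$ for all $t$.

(c) For this $x$, the formula $\lambda_s$ is false for all $y$.
No $y$ satisfies more than one of $\alpha_s$ and the members of $W_s$, and $y_0$ satisfies none.
So the summand for $J$ is true exactly when $\alpha_s$ and all $\beta\in J$ are false for all $y$.
If some $y$ satisfies $\alpha_s$, no summand is true.
Otherwise $2^u$ summands are true, where $u$ is the number of demands without a witness.
This is odd exactly when $u=0$.
\qed
\end{proof}

We now prove the two assertions of Theorem~\ref{thm:rank3}.

\begin{proposition}\label{prop:sound}
If $\Phi_\Dom$ is satisfiable, then $\Dom$ tiles $\mathbb N^2$.
\end{proposition}
\begin{proof}
In a model, $G$ holds and $\varphi$ is constant.
On $T_j$, the value of $\varphi$ is $\top\xor\Delta_y\chi_j$.
This is false for $j=n$, so $\varphi$ vanishes and every $\chi_j$ is constant.
Each $\chi_j$ is false somewhere, because $C$, $T$, and $N$ are nonconstant by $G$.
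Hence the model is tidy.

Every $x\notin T$ satisfies some $\gamma_s$, since $\varphi(x)$ is false.
By Lemma~\ref{lem:tidy}(a) and (b), no element has two labels, and every element with label $s$ satisfies $\gamma_s$.
By part (c), it has no witness for $\alpha_s$ and a witness for each demand in $W_s$.

Let $X$ be the set of elements whose label is a colour.
By $G$, one of them has a colour in $D$.
It remains to find coordinates for which $E_i$ means being $i$-neighbours.

By $G$, there is some $z\in C_i$, and $R_i(x,z)\xor R_i(y,z)$ is false for this $z$.
Hence $E_i(x,y)$ holds if and only if $R_i(x,z)=R_i(y,z)$ for all $z$.
Each $x\in X$ has some $x'$ with label $m$ and $E_1(x,x')$.
By the choice of $\alpha_m$, we get $R(x,z)=R(x',z)=0$ for all $z\in N$.
Every $z\notin N$ lies in some $C_i$.
We can therefore partition the domain into $Z_1,Z_2,Z_3$ such that, for $z\in Z_j$, the value $R_j(x,z)$ is the same for all $x\in X$.
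Define
\[
v_j(x)=\bigl(R(x,z),R(z,x)\bigr)_{z\in Z_j}.
\]
Let $x,y\in X$ and $z\in Z_j$.
The three differences $R_i(x,z)\xor R_i(y,z)$ sum to zero, and the one with $i=j$ is zero.
So for $i\ne j$, the $i$-th difference is zero exactly when all three are.
Consequently, $E_i(x,y)$ holds if and only if $v_j(x)=v_j(y)$ for both $j\ne i$.

Now the formulas $\alpha_s$ yield (L1)--(L3), and the demands yield (L4)--(L8).
Thus $X$ is a legal arrangement, and Lemma~\ref{lem:arr} applies.
\qed
\end{proof}

\begin{proposition}\label{prop:complete}
If $\Dom$ tiles a torus, then $\Phi_\Dom$ has a finite model.
\end{proposition}
\begin{proof}
Take a finite legal arrangement.
The domain consists of
\begin{itemize}
\item its points, each labelled by its colour;
\item a copy of each point, with the same coordinates and label $m$;
\item an element $z_{j,a}$ for each $j\in\{1,2,3\}$ and each value $a$ taken by $v_j$;
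\item elements $u_1,\dots,u_n$, where $U_j=\{u_j\}$;
\item any finite number of further elements, which remain isolated.
\end{itemize}
Only the first two groups have labels.
The relation $R$ consists of a loop at each $u_j$ and, for each labelled $x$ with coordinates $(a,b,c)$, the edges
\[
(z_{1,a},x),\qquad(x,z_{2,b}),\qquad(x,z_{3,c}),\qquad(z_{3,c},x).
\]
For labelled $x$, the formula $R_i(x,z)$ holds exactly for the two elements $z=z_{j,v_j(x)}$ with $j\ne i$.
So on labelled elements, $E_i$ means being $i$-neighbours.

A labelled element lies in no $C_i$.
The element $z_{j,a}$ lies only in $C_j$, each $u_j$ lies only in $C_3$, and isolated elements lie in all three sets.
Hence $N$ is the set of labelled elements.
The elements $z_{2,b}$ have no outgoing edges, so $T_j(y)$ says that the set of predecessors of $y$ is $\{u_j\}$.
Thus $T_j=\{u_j\}$, and all $\chi_j$ vanish.

Consider the vectors of values of $(T_1,\dots,T_n,C_1,C_2,C_3,S_D)$.
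A copy gives the zero vector.
The elements $z_{j,a}$, the $u_j$, and a point with a colour in $D$ give a spanning set.
So $G$ holds, and the structure is tidy.

The arrangement is legal, each point has its copy, and no edge joins two labelled elements.
By Lemma~\ref{lem:tidy}(b) and (c), every element therefore satisfies exactly one $\gamma_s$.
Hence $\varphi$ vanishes and $\Phi_\Dom$ holds.
\qed
\end{proof}

This proves Theorem~\ref{thm:rank3}.
For finite signatures, we trade the unary symbols for rank.

\begin{corollary}\label{cor:one}
Assertions 1 and 2 of Theorem~\ref{thm:rank3} also hold for a computable affine sentence $\Phi'_\Dom$, of unrestricted rank, that has three variables and no symbol except $R$.
\end{corollary}
\begin{proof}
Let $P_1,\dots,P_q$ be the unary symbols of $\Phi_\Dom$.
For a three-variable switch $\theta(x)$, put $\Diamond\theta=\top\xor\Delta_y(\theta(y)\cdot R(x,y))$.
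This is again a three-variable switch, as we may permute the variables in each summand of $\theta(y)$ so that its outer quantifiers bind $z$.
If some element has no predecessor, then $\Diamond\theta$ says that $x$ has a successor in $\theta$.
In that case, $h_l=\Diamond^l\top\xor\Diamond^{l+1}\top$ says that the longest walk from $x$ has length $l$.
Put $h=h_1\xor\dots\xor h_q$.
We obtain $\Phi'_\Dom$ from $\Phi_\Dom$ by the substitutions
\[
P_l(x)\mapsto\Diamond h_l(x)\xor h_{l+1}(x),\qquad
R(x,y)\mapsto(h(x)\xor\top)\cdot\bigl((h(y)\xor\top)\cdot R(x,y)\bigr),
\]
with the three variables permuted as needed.
A model of $\Phi'_\Dom$ defines a model of $\Phi_\Dom$ on the same domain.
This gives assertion~1.

For assertion 2, take the model of Proposition~\ref{prop:complete} with isolated elements $c_0,\dots,c_q$.
For $1\le l\le q$, add the edge $(c_l,c_{l-1})$ and the edges $(x,c_l)$ for all $x\in P_l$.
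The elements $z_{1,a}$ still have no predecessor.
Every element other than $c_1,\dots,c_q$ either has no successor or reaches a cycle.
Hence $h_l=\{c_l\}$ for $1\le l\le q$, and $h_{q+1}$ is empty.
So the substituted formulas define the original relations.
\qed
\end{proof}

\section{Relational FO-SAT for All Sets of Connectives}\label{sec:post}
We now prove Theorem~\ref{thm:main}, starting with the easy direction.

\begin{proposition}
If one of (i)--(iv) fails, then satisfiability and finite satisfiability are decidable.
\end{proposition}
\begin{proof}
If (ii) or (iii) fails, we are within monadic or two-variable logic.
Both are decidable and have the finite model property, also with equality~\cite{low,mor}.
If (iv) fails, each sentence can be effectively brought into one of finitely many normal forms, so a finite table decides either problem.

Suppose that (i) fails.
By Post's lattice~\cite{post,hss}, the functions in $B^+$ are all $1$-reproducing, all monotone, all self-dual, or all dependent on at most one argument.
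Consider the two one-element structures in which all relations are full or all are empty.
In the first case, every sentence holds in the full one.
In the second case, every satisfiable sentence holds there.
In the third case, equality is absent since $\top$ is not self-dual, and every sentence holds in one of the two structures.
In the last case, a sentence reduces to a constant or to a quantified literal.
A relational literal holds in one of the two structures, and an equality literal has at most two variables.
\qed
\end{proof}

\begin{proposition}
If (i)--(iv) hold, then satisfiability and finite satisfiability are undecidable.
\end{proposition}
\begin{proof}
Let $\Psi=\Phi_\Dom$ if $\sigma$ is infinite.
Otherwise $r=\infty$, and we let $\Psi=\Phi'_\Dom$.
We move $\Psi$ into the given fragment while keeping assertions 1 and 2 of Theorem~\ref{thm:rank3}.
Proposition~\ref{prop:domino} then gives both claims.

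First move all constants outwards, using $\forall x(\psi\xor\top)\equiv(\exists x\,\psi)\xor\top$ and its dual.
This yields $\psi\xor c$, where $c$ is a constant and $\psi$ is a $\{\xor\}$-sentence.
(If only a constant remains, let $\psi=\forall x(R(x,x)\xor R(x,x))$.)
In the one-element structure with empty relations, $\psi$ is false.
So is $\Psi$, because $G$ has no one-element model.
Hence $c=\bot$ and $\Psi\equiv\psi$.

If $\xor\in[B]$, replace $\xor$ by a $B$-formula that defines it.
This changes neither the rank nor the variables.
Otherwise, (i) still gives $\xor\in[B\cup\{\top\}]$, and we have to remove $\top$.
With equality, replace it by $x=x$ for the variable $x$ of an enclosing quantifier, or by $\forall x\,(x=x)$ if there is none.
Without equality, $[B]$ contains $x\land\lnot y$ and hence $x\land y$.
If $\sigma$ is infinite, use a fresh unary atom $O(x)$ in place of $x=x$ and add the conjunct $\forall x\,O(x)$.
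If $\sigma$ is finite, replace $\top$ by $\exists x\exists y\,R(x,y)$ and add this sentence as a conjunct.
It is true in the model of Corollary~\ref{cor:one}.

Finally, replace $R(x,y)$ by $R'(x,y,\dots,y)$ and each unary $P(x)$ by $P'(x,\dots,x)$, for distinct symbols of $\sigma$, where $R'$ is given by (ii).
\qed
\end{proof}

\section{Affine FO-SAT on the Decidable Side}\label{sec:below}
In this section, infinitely many relation symbols of each permitted arity are available.
Recall that affine sentences contain no equality.

\begin{theorem}\label{thm:easy}
Affine FO-SAT is in \Ptime{} for sentences with one variable, and \NP-complete for sentences with only unary symbols.
\end{theorem}
\begin{proof}
With one variable, all atoms may be regarded as unary.
For a vector space $V$ of sums of atoms, let $\delta_V$ state that all members of $V$ are constant.
Let $c$ denote an arbitrary element.
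If $\ell(x)$ is a sum of atoms and $\alpha$ is a sentence, then
\[
\forall x(\ell(x)\xor\alpha)\equiv(\ell(c)\xor\alpha)\land\delta_{\langle\ell\rangle},
\qquad\text{and moreover}\qquad\delta_V\land\delta_{V'}\equiv\delta_{V+V'}.
\]
Working outwards, we rewrite the input as $\Xor_V(a_V(c)\land\delta_V)$, where each $a_V$ is a sum of atoms and constants.
Each quantifier adds at most one term, and Gaussian elimination merges terms with equal $V$.
So this takes polynomial time.

If all $a_V$ are zero, the input is unsatisfiable.
Otherwise, choose a minimal $V$ with $a_V\ne0$ and a truth assignment $c$ with $a_V(c)=1$.
Let the domain consist of all truth assignments that agree with $c$ on $V$.
Then exactly the members of $V$ are constant, so the input is true.

Now allow any number of variables, but only unary symbols, say $n$ of them.
In a fixed structure, we can eliminate quantifiers in polynomial time.
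Indeed, if $x$ is not free in $\alpha$, then $\forall x(\ell(x)\xor\alpha)$ equals $\bot$ when $\ell$ is nonconstant, and $b\xor\alpha$ when $\ell$ has the constant value $b$.
The outcome depends only on the affine hull of the vectors in $\mathbb F_2^n$ realised by elements.
So $n+1$ elements suffice, and the problem is in \NP.

For hardness, bracket a 3CNF formula to logarithmic depth, as in~\cite{km}, and write it with \textsc{nor} gates.
Translate a variable $p_j$ into the switch $\Delta_xP_j(x)$.
If the inputs of a gate have translations $\theta$ and $\theta'$, translate the gate into $\Delta_x(\theta\cdot Q(x)\xor\theta'\cdot Q'(x))$.
This is correct whenever $\Ind_x(Q,Q')$ holds.
The size grows by a constant factor per level.
Multiply the final switch by $\Ind_x(Q,Q')$.
On three elements this factor can be made true, and the switches $\Delta_xP_j(x)$ can take any values.
So the result is satisfiable exactly when the 3CNF formula is.
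\qed
\end{proof}

With all connectives, sentences of rank two can force models of exponential size.
Affine sentences cannot.

\begin{theorem}\label{thm:rank2}
Every satisfiable affine sentence of rank at most two and length $n$ has a model with $O(n^3)$ elements.
Hence Affine FO-SAT is in \NP{} at rank two.
\end{theorem}
\begin{proof}
Let the outer quantifiers of $\Phi$ bind $x$ and the inner ones $y$.
We consider only the atoms of $\Phi$ and their instances under maps $\{x,y\}\to\{x,y\}$.
For a sum of atoms $\ell(x,y)$ and a constant $c$, we have $\forall y(\ell\xor c)\equiv(\ell(x,x)\xor c)\land\Delta_y\ell$.
Thus
\[
\Phi\equiv\Xor_i\forall x\,\varphi_i(x),\qquad
\varphi_i(x)=\Xor_{\ell\in M}\bigl(u_{i,\ell}(x)\land\Delta_y\ell(x,y)\bigr),
\]
with $O(n)$ indices $i$.
Here the $u_{i,\ell}$ are quantifier-free, and $M$ is a set of $O(n)$ sums of atoms that includes the empty sum.

A \emph{profile} assigns truth values to the atoms in one variable.
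A \emph{kind} is a pair $(\pi,\ell)$ of a profile and a member of $M$.
A \emph{link} from $(\pi,\ell)$ to $(\pi',\ell')$ is an assignment to all atoms that gives $x$ the profile $\pi$, gives $y$ the profile $\pi'$, and satisfies
\[
\ell(x,y)=\ell(x,x),\qquad\ell'(y,x)=\ell'(y,y).
\]
Exchanging $x$ and $y$ reverses a link.
A nonempty set $K$ of kinds is \emph{coherent} if there is a link between any two of its members.
Let $\cl_K(\kappa)$ be the set of all $\ell\in M$ such that $\ell(x,y)=\ell(x,x)$ holds in every link from $\kappa$ to a member of $K$.

For coherent $K$, we build a structure $\mathcal A_K$ on $K\times M\times\mathbb Z_3$ by the circular witnessing method of~\cite{gkv}.
An element receives the profile of its kind, and each pair of distinct elements realises a link between their kinds.
From $(\kappa,\ell',j)$ to $(\kappa',\ell,j+1)$, we choose a link with $\ell(x,y)\ne\ell(x,x)$ if there is one.
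These choices do not conflict.
As a result, $\Delta_y\ell$ holds at an element of kind $\kappa$ if and only if $\ell\in\cl_K(\kappa)$.

\emph{Some $\mathcal A_K$ satisfies $\Phi$.}
Take a finite model with domain $A$, which exists by~\cite{mor}, and let $\pi_a$ be the profile of $a\in A$.
For $\nu\colon A\to M$, put
\[
c_\nu=\Xor_i\bigwedge_{a\in A}u_{i,\nu(a)}(a),\qquad K_\nu=\{(\pi_a,\nu(a))\mid a\in A\}.
\]
Let $L_\nu$ be the Cartesian product, over all $(a,b)\in A^2$, of the sets of links from $(\pi_a,\nu(a))$ to $(\pi_b,\nu(b))$.
Let $t$ be the family of assignments that the pairs realise in the model.
Expanding the conjunctions $\bigwedge_a\varphi_i(a)$ by distributivity gives
\[
\Xor_{\nu:\ t\in L_\nu}c_\nu=1.
\]
So there is a nonempty set $L$ with $\Xor_{\nu:\,L_\nu=L}c_\nu=1$.
Choose an inclusion-maximal such set, say $L=L_\mu$.
Then $K=K_\mu$ is coherent.
Moreover, $L_\mu\subseteq L_\nu$ holds exactly when $\nu(a)\in\cl_K(\pi_a,\mu(a))$ for all $a$.
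By the same expansion, the value of $\Phi$ in $\mathcal A_K$ is therefore $\Xor_{\nu:\,L_\mu\subseteq L_\nu}c_\nu$.
This is $1$ by maximality.

\emph{The set $K$ can be made small.}
For each $\ell'\in M$, keep kinds whose profiles form an affine basis of $\{\pi'\mid(\pi',\ell')\in K\}$.
For each $\varphi_i$ that fails somewhere in $\mathcal A_K$, also keep a kind at which it fails.
The resulting set $K'$ is coherent and has size $O(n^2)$.

Consider a link $\lambda$ from $\kappa\in K'$ to $(\pi',\ell')\in K$.
Write $\pi'=\pi_1\xor\dots\xor\pi_s$ with $s$ odd and $(\pi_j,\ell')\in K'$.
For $j\ge2$, choose a link $\lambda_j$ from $\kappa$ to $(\pi_j,\ell')$.
Links are defined by affine equations, so $\lambda_1=\lambda\xor\lambda_2\xor\dots\xor\lambda_s$ is a link from $\kappa$ to $(\pi_1,\ell')$.
Thus $\lambda$ is a sum of links from $\kappa$ into $K'$, and it inherits every equation $\ell(x,y)=\ell(x,x)$ that they share.
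It follows that $\cl_{K'}(\kappa)=\cl_K(\kappa)$.
Hence each $\forall x\,\varphi_i$ has the same value in $\mathcal A_{K'}$ as in $\mathcal A_K$, and $\mathcal A_{K'}$ is a model with $O(n^3)$ elements.
Its profiles and links can be guessed and checked in polynomial time.
\qed
\end{proof}

With two variables, a switch cannot be multiplied by a binary atom, as no variable is left to bind.
We get around this with a form of the standard simulation of formulas by branching programs (cf.~\cite{val}).
A \emph{chain} is a sequence $q_0=\top,q_1,q_2,\dots$ in which each later entry is $q_i\xor q_j$ or $q_j\land a$, for earlier entries $q_i,q_j$ and an atom $a$.
Every propositional formula over $\land$ and $\lnot$ is computed by an entry of a chain of linear length.
To see this, compute $q\land\psi$ from $q$ recursively, using
\[
q\land\lnot\psi\equiv q\xor(q\land\psi),\qquad q\land(\psi\land\psi')\equiv(q\land\psi)\land\psi'.
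\]

\begin{theorem}\label{thm:nexp}
Affine FO-SAT with two variables is \NEXP-complete.
Hardness holds at rank three, with unary and binary symbols.
\end{theorem}
\begin{proof}
Membership follows from~\cite{gkv} after naming all subformulas by fresh symbols.
For hardness, take a sentence as in Proposition~\ref{prop:furer} and a chain with entries $q_\alpha$ and $q_{\beta_i}$ that compute $\alpha$ and the $\beta_i$.
Regard each entry as a fresh binary symbol.
We first list formulas in $x$, of rank at most one, that are required to vanish.

For $q_0$ we take $\exists y(q_0\xor\top)$, and for a step $q_l=q_i\xor q_j$ we take $\exists y(q_l\xor q_i\xor q_j)$.
For a step $q_l=q_j\land P(x)$, we use a fresh symbol $F_P$ and the four formulas
\begin{align*}
&\bigl(\top\xor\Delta_y(q_l\xor q_j)\bigr)\cdot P(x),&&\bigl(\top\xor\Delta_yq_l\bigr)\cdot\bigl(P(x)\xor\top\bigr),\\
&P(x)\xor\Delta_yF_P(x,y),&&q_l(x,x)\xor\bigl(\Delta_yF_P(x,y)\bigr)\cdot q_j(x,x).
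\end{align*}
The first two make $q_l\xor(q_j\land P(x))$ independent of $y$, and the other two make it false for $y=x$.
For a step with $P(y)$, exchange the arguments of $q_l$ and $q_j$.
Finally, we take $\exists y(q_\alpha\xor\top)$ and all $\forall y(q_{\beta_i}\xor\top)$.
If all listed formulas vanish, the given sentence holds.
Conversely, each of its models with at least two elements has an expansion in which they vanish.

Pad the list with $\bot$ to obtain $\chi_0,\dots,\chi_{n-1}$, where $4n=2^b$.
Take a fresh binary symbol $F$ and fresh unary symbols $U_1,\dots,U_b$.
For $0\le j<4n$, let $u_j$ be the sum of the $U_l$ selected by the binary digits of $j$.
Define
\begin{align*}
T_j(x)&=\Delta_y\bigl(F(x,y)\xor u_j(y)\bigr),\\
\varphi(x)&=\Xor_{j=1}^{2n-1}\bigl(\top\xor\Ind_y(T_{2j}(y),T_{2j+1}(y))\bigr)\cdot T_j(x)\\
&\qquad\xor\Xor_{j=0}^{n-1}\Bigl(\bigl(\top\xor\Delta_y\chi_j(y)\bigr)\cdot T_{2n+j}(x)\ \xor\ T_{3n+j}(x)\cdot\chi_j(x)\Bigr),\\
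\Phi&=(\Delta_x\varphi)\cdot\bigl(\Ind_x(T_0,T_1)\cdot\Ind_y(U_1,\dots,U_b)\bigr).
\end{align*}
The sentence $\Phi$ has two variables, rank three, and polynomial size.

In a model of $\Phi$, the last factor makes the $T_j$ disjoint, and $T_0$ and $T_1$ are nonempty.
As $\varphi$ is constant and false on $T_0$, it vanishes.
By induction, its first sum makes every $T_j$ nonempty.
Its second sum then makes each $\chi_j$ constant and false somewhere.
So all $\chi_j$ vanish.

Conversely, let the given sentence be satisfiable.
By duplicating elements, we obtain a model with a map $\iota$ onto $\{0,\dots,4n-1\}$.
Expand it so that all $\chi_j$ vanish.
Let $U_l(y)$ be the $l$-th digit of $\iota(y)$, and let $F(x,y)=u_{\iota(x)}(y)$.
Then $T_j=\iota^{-1}(j)$, all the independence statements hold, and $\varphi$ vanishes.
\qed
\end{proof}

\section{Affine ML-SAT on Products of S5 Frames}\label{sec:modal}
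We return to the language of~\cite{km}, which has propositional variables, $\xor$, the constants, and modalities $\Box_i,\Diamond_i$ for $1\le i\le k$.
An \emph{$\Sfive^k$ frame} has a set of worlds $W_1\times\dots\times W_k$.
Its $i$-th relation joins the worlds that differ at most in coordinate $i$.

\begin{theorem}
Satisfiability of affine modal formulas on $\Sfive^k$ frames is in \Ptime{} for $k=1$, \NEXP-complete for $k=2$, and undecidable for $k\ge3$.
\end{theorem}
\begin{proof}
The standard translation into logic with $k$ variables gives the upper bounds, by Theorems~\ref{thm:easy} and~\ref{thm:nexp}.
Let $k\ge2$.
Define $\Delta_i$ from $\Box_i$ as $\Delta_z$ was defined from $\forall z$.
Lemma~\ref{lem:switch} remains valid when the right factor of a product is independent of coordinate $i$.
It also holds for $\blacksquare=\Box_1\cdots\Box_k$ and right factors that are constant on the model.
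Write $\blacklozenge$ for the dual of $\blacksquare$.

A \emph{specification} is a finite list of formulas $\psi$ or $\Diamond_j\psi$, where each $\psi$ is a Boolean combination of formulas $\Diamond_ip$ with $p$ a variable.
A model \emph{meets} it if all listed formulas hold at all worlds.
By duplicating elements, we may assume that each $W_i$ has at least three members.
We first reduce the existence of such a model to affine satisfiability in polynomial time.

Compute all the $\psi$ by a chain whose atoms are the formulas $\Diamond_ip$, and regard its entries as fresh variables.
For a step $q_l=q_j\land\Diamond_ip$, take a fresh variable $w$ and require that
\[
\Diamond_ip\xor\Delta_iw,\qquad(\Delta_iw)\cdot\Diamond_i(q_l\xor q_j),\qquad(\top\xor\Delta_iw)\cdot\Diamond_iq_l
\]
vanish.
This enforces the step, and a suitable $w$ exists whenever the step holds.
The other steps and the listed requirements are affine in the new variables.
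So we obtain affine formulas $\chi_1,\dots,\chi_n$ that are required to vanish.

Let $\theta=\Delta_1e$ and $\theta'=\Delta_1e'$ for fresh variables $e,e'$.
Let $G=\Ind(\theta,\theta')$, formed with $\blacksquare$.
We can make $G$ true by letting $\theta$ and $\theta'$ single out two different members of $W_2$.
If $G$ holds and $a,b$ are constant on the model, then
\[
a\lor b\equiv\blacklozenge(\theta\cdot a\xor\theta'\cdot b).
\]
Both $a$ and $b$ occur only once on the right.
Iterating gives an affine formula $\rho$ of polynomial size that, under $G$, is equivalent to $\bigvee_j\blacklozenge\chi_j$.
Then $G\cdot(\rho\xor\top)$ is satisfiable exactly when some model meets the specification.

For $k=2$, take a sentence as in Proposition~\ref{prop:furer}.
Replace each $P(x)$ by $\Diamond_2p$ and each $P(y)$ by $\Diamond_1p'$, and let $I=\bigwedge_P(\Diamond_2p\leftrightarrow\Diamond_1p')$.
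The specification consists of $\alpha$, the $\Diamond_2\beta_i$, $\Diamond_1I$, and $\Diamond_2I$.
The last two formulas say that $W_1$ and $W_2$ realise the same profiles.
So the specification can be met exactly when the sentence is satisfiable.

For $k\ge3$, take a domino system.
For $d\in D$ and $i\in\{1,2\}$, use distinct variables to form formulas $t_d$ of the shape $\Diamond_3p$, formulas $f_i,g_i$ of the shape $\Diamond_{3-i}p$, and formulas $u_{i,d}$ of the shape $\Diamond_ip$.
The specification says that exactly one $t_d$ holds, and it contains
\[
\Diamond_3f_i,\qquad\Diamond_ig_i,\qquad f_i\land t_d\to u_{i,d},\qquad g_i\land u_{i,d}\to\bigvee_{(d,d')\in H_i}t_{d'}.
\]
In a model that meets it, fix the coordinates beyond the third.
For $a\in W_i$, choose $c\in W_3$ with $f_i(a,c)$, and then $s_i(a)\in W_i$ with $g_i(s_i(a),c)$.
The two implications show that, for each $b\in W_{3-i}$, the tiles given by $a,b$ and by $s_i(a),b$ are related by $H_i$.
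Iterating $s_1$ and $s_2$ yields a tiling of $\mathbb N^2$.

Conversely, given a tiling of $\mathbb Z_p^2$, let all $W_j=\mathbb Z_p$.
At a world $(w_1,\dots,w_k)$, let $t_d$ describe the tile at $(w_1,w_2)$.
Let $f_i$ mean $w_i=w_3$, and let $g_i$ mean $w_i=w_3+1$.
Let $u_{i,d}$ be the value of $t_d$ after $w_i$ is replaced by $w_3$.
This model meets the specification, and Proposition~\ref{prop:domino} applies.
\qed
\end{proof}

\section{Conclusion}
We have classified the decidability of relational first-order satisfiability by connectives, signature, variables, and rank, with and without equality.
In these terms, exclusive-or alone is undecidable exactly where the full logic is.
The gain from affinity is real but lies lower: without equality, rank two drops from \NEXP{} to \NP, and this gain is gone at rank three.

Several questions remain.
We do not know whether Affine FO-SAT is \NP-hard at rank two, and we have not classified the complexity of the decidable cases with equality.
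Function symbols are not covered by Theorem~\ref{thm:main}.
With them, the full logic is undecidable below rank three~\cite{bgg}, so the two borders might differ there.

\end{document}
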